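# Saddle-functions and uniqueness of equilibrium in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^1$ function on an open convex subset of $R^d$, and form the energies $\sum w_e f(z_{e^+}-z_{e^-})$ over all finite connected graphs with positive weights. We prove that the gradients of all these energies expand distances, from the energy norm to its dual, by a factor at least $c>0$ if and only if $f$ is concave-convex with modulus $c$ for some linear splitting of $R^d$. If there is no direction along which $f$ is everywhere affine, then injectivity of the gradients already forces $f$ to be concave-convex. Such an $f$ is concave-convex exactly when all energies built from its translates have convex critical sets under all linear perturbations. For irreducible families of continuous maps we prove similarly that uniqueness in all networks forces monotonicity with respect to some nonsingular pairing.

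## 1. Introduction.

A *splitting* of $R^d$ is a pair of complementary subspaces $X,Y$. They need not be orthogonal, and one of them may be zero. A real function $f$ on an open convex set is a *saddle-function* for the splitting if it is concave on segments parallel to $X$ and convex on segments parallel to $Y$. It has *modulus* $c\ge0$ if $f+\frac c2|\cdot|^2$ has the first property and $f-\frac c2|\cdot|^2$ the second.

Rockafellar [14] extended Fenchel's conjugacy to saddle-functions. In his theory the critical points of a linearly perturbed function are saddle-points, they form a convex set, and the Legendre transform is given by a minimax formula. The splitting is part of the data. Critical points and Legendre transforms, however, make sense without one. So one may ask whether concave-convexity is only a convenient sufficient condition for such behaviour, or whether it is necessary.

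For a function taken alone it is not necessary. For example, $e^x\cos y$ has an injective gradient on the strip $|y|<\pi$, and is neither convex nor concave along any direction. But saddle-functions retain their properties when copies of them are coupled together. We shall show that, with one degenerate exception, this distinguishes them in every dimension.

Call a continuous map from a non-empty open convex subset of $R^d$ into $R^d$ a *law*. A *network* over a non-empty family of laws consists of:

- a finite connected directed graph, multiple edges allowed, with one grounded vertex;
- a weight $w_e>0$ and a law $T_e$ of the family on each edge $e$.

Let $Z$ be the space of $R^d$-valued functions on the vertices which vanish at the ground, and write $D_ez=z_{e^+}-z_{e^-}$. A *state* is a $z\in Z$ such that each $D_ez$ lies in the domain of $T_e$. Define $\Phi(z)\in Z$ by

$$\langle\Phi(z),\zeta\rangle=\sum_e w_e\langle T_e(D_ez),D_e\zeta\rangle\qquad(\zeta\in Z).\tag{1.1}$$

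The solutions of $\Phi(z)=\ell$ are the *equilibria* for the *load* $\ell$. A family of $C^1$ functions is treated as the family of their gradients. In that case $\Phi$ is the gradient of the energy

$$E(z)=\sum_e w_ef_e(D_ez).$$

A family has the *uniqueness property* if $\Phi$ is injective for every network. It is *$c$-stable*, where $c>0$, if for every network and all states $z,z'$

$$\|\Phi(z')-\Phi(z)\|_*\ge c\,\|z'-z\|.\tag{1.2}$$

Here $\|\zeta\|^2=\sum w_e|D_e\zeta|^2$, and $\|\cdot\|_*$ is the dual norm. Finally, a function or a family of functions is *ruled* if there is one direction along which every member is affine, throughout its domain.

None of these notions refers to a splitting. Our main results, all for $C^1$ functions, are the following.

*A family is $c$-stable if and only if there is one splitting for which all its members are saddle-functions with modulus $c$* (Theorem 6). There is no loss in the constant.

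*A family which has the uniqueness property and is not ruled consists of saddle-functions for one splitting* (Theorem 3). Thus uniqueness forces a minimax principle. For ruled families the conclusion can fail, but their members are still locally uniform limits of saddle-functions.

*A function which is not ruled is a saddle-function for some splitting if and only if, in every network over its translates, every load has a convex set of equilibria* (Theorem 4).

For laws which are not gradients, Theorem 2 shows that uniqueness forces a triangular form with monotone diagonal blocks. For an irreducible family it forces monotonicity with respect to a nonsingular pairing.

The sufficiency statements are classical in substance. Uniqueness for monotone networks goes back to Duffin [4] and Minty [11]; see [2] for a recent account. The monotone operator of a saddle-function is due to Rockafellar [15].

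The converse theorems known to us, such as [7] and [9], test monotonicity or passivity with respect to a pairing given in advance. Here the pairing has to be found. For matrices, the closest earlier work is that of Johnson and Rodman [6] on convex sets of constant inertia, and of Cohen and Lewkowicz [3] on convex cones closed under inversion. These correspond to parallel and to series-parallel connections of linear laws.

The proofs rest on a construction of graphs. By Tellegen's theorem [16], the potential differences $\xi_e$ and any circulation $\theta_e$ satisfy $\sum w_e\theta_e\xi_e^{T}=0$. We show in §3 that, when the $\xi_e$ lie in a lattice, this is the only restriction on what the edges of a finite graph can carry. Separation then supplies a matrix $A$, and the stable and unstable subspaces of $A$ supply the splitting. Bilinear obstructions of this kind are also familiar from tilings by rectangles [5], [8].

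## 2. Monotone laws and splittings.

This section collects known facts in the form needed later.

An *increment* of a family is a triple $(T,a,b)$, where $T$ is a law of the family and $a\ne b$ are points of its domain. We always write
$$\xi=b-a,\qquad \eta=T(b)-T(a).$$
Given a $d\times d$ matrix $A$, the family is *$A$-monotone* if all its increments satisfy

$$\langle A\xi,\eta\rangle\ge0.\tag{2.1}$$

We shall also use the inequality

$$2\langle A\xi,\eta\rangle\ge c\,(|\xi|^2+|A\xi|^2).\tag{2.2}$$

**Lemma 1.**

(a) *If (2.1) is strict for all increments, the family has the uniqueness property.*

(b) *If the family is $A$-monotone with $A$ nonsingular, all sets of equilibria are convex.*

(c) *If (2.2) holds for all increments, with $c>0$, the family is $c$-stable.*

**Proof.** Let $z,z'$ be states, put $\zeta=z'-z$, and let $A$ act on $Z$ vertex by vertex. By (1.1),

$$\langle\Phi(z')-\Phi(z),A\zeta\rangle=\sum_e w_e\langle AD_e\zeta,\;T_e(D_ez')-T_e(D_ez)\rangle.\tag{2.3}$$

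This proves (a).

In case (b), the map $\Psi=A^T(\Phi-\ell)$ is continuous and monotone on the open convex set of states. By Minty's argument [12], $\Psi(z)=0$ if and only if $\langle\Psi(z'),z'-z\rangle\ge0$ for every state $z'$. These inequalities define a convex set.

In case (c), put $\delta=\|\Phi(z')-\Phi(z)\|_*$. Then (2.3) gives
$$c\|\zeta\|^2+c\|A\zeta\|^2\le2\delta\|A\zeta\|\le c^{-1}\delta^2+c\|A\zeta\|^2,$$
which yields (1.2). ∎

**Lemma 2** (cf. [15]). *Let $f$ be a $C^1$ saddle-function with modulus $c\ge0$ for the splitting $X,Y$. Then $\nabla f$ satisfies (2.2), where $A=-I$ on $X$ and $A=I$ on $Y$. If the concavity and convexity are strict, then (2.1) is strict.*

**Proof.** Write $\xi=x+y$ with $x\in X$, $y\in Y$. Suppose first that $a+x$ and $a+y$ lie in the domain, and put $s=|x|^2+|y|^2$. The gradient inequalities at $a$ and at $b$ give
$$\langle\nabla f(a),y-x\rangle+\tfrac c2s\le f(a+y)-f(a+x)\le\langle\nabla f(b),y-x\rangle-\tfrac c2s.$$
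Since $A\xi=y-x$ and $|\xi|^2+|A\xi|^2=2s$, this is (2.2). The strict case is read off from the same inequalities. For a general increment, divide $[a,b]$ into short equal pieces and add. ∎

The next lemma is the inertia theorem of Ostrowski and Schneider [13], with attention to the constant.

**Lemma 3.** *Let $c>0$, and let $\mathcal H$ be a non-empty set of symmetric matrices such that*
$$2\langle A\xi,H\xi\rangle\ge c\,(|\xi|^2+|A\xi|^2)\qquad(H\in\mathcal H,\ \xi\in R^d).$$
*Then there is a splitting such that, for all $H\in\mathcal H$, one has $\langle Hx,x\rangle\le-c|x|^2$ on $X$ and $\langle Hy,y\rangle\ge c|y|^2$ on $Y$.*

**Proof.** Along a solution of $\dot\xi=A\xi$ we have
$$\frac d{dt}\langle H\xi,\xi\rangle\ge c\,(|\xi|^2+|\dot\xi|^2)\ge c\,\Big|\frac d{dt}|\xi|^2\Big|.$$
Hence no non-zero solution is periodic or constant, and $A$ has no eigenvalue on the imaginary axis. Let $X$ and $Y$ be its stable and unstable subspaces. Integrate over $[0,\infty)$ for a solution in $X$, and over $(-\infty,0]$ for a solution in $Y$. ∎

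## 3. Networks with prescribed edges.

On a weighted graph, a family of vectors $\theta_e\in R^q$ is a *circulation* if
$$\sum_{e^+=v}w_e\theta_e=\sum_{e^-=v}w_e\theta_e\qquad\text{at every vertex }v.$$
Equivalently, $\sum w_e\langle\theta_e,D_e\zeta\rangle=0$ for every $R^q$-valued function $\zeta$ on the vertices.

**Theorem 1.** *Let $\Lambda$ be the lattice generated by a basis of $R^p$. For $k=1,\dots,K$, let $\xi_k\in\Lambda\setminus\{0\}$, $\theta_k\in R^q$ and $\lambda_k>0$. Then*

$$\sum_k\lambda_k\theta_k\xi_k^T=0\tag{3.1}$$

*if and only if there exist a finite connected weighted graph, an $R^p$-valued function $\zeta$ on its vertices, and a type $k(e)$ for each edge, such that*

(a) *$D_e\zeta=\xi_{k(e)}$ for every edge;*

(b) *the vectors $\theta_{k(e)}$ form a circulation;*

(c) *the edges of type $k$ have total weight $\lambda_k$.*

**Proof.** Given the graph, test the circulation against $B\zeta$, where $B$ is an arbitrary $q\times p$ matrix. This gives (3.1).

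Conversely, assume (3.1). Let $Q$ be the open box of points whose coordinates in the given basis lie in $(-2,2)$. Choose a $C^1$ function $\psi\ge0$ which is positive exactly on $Q$ and satisfies $\sum_{v\in\Lambda}\psi(x+v)=1$ for all $x$. (Divide a bump function by its periodization.) The operators
$$S_k\varphi(x)=\int_0^1\varphi(x-t\xi_k)\,dt$$
commute. Put
$$M=S_1\cdots S_K\psi,\qquad\rho_k=\Big(\prod_{j\ne k}S_j\Big)\psi .$$
These functions are non-negative and have compact support, and $\sum_{v\in\Lambda}\rho_k(v)=1$. Since $M=S_k\rho_k$,

$$\langle\nabla M(x),\xi_k\rangle=\rho_k(x)-\rho_k(x-\xi_k).\tag{3.2}$$

This is the differentiation formula for box splines [1].

For each $k$ and each $v\in\Lambda$ with $\rho_k(v)>0$, draw an edge of type $k$ from $v$ to $v+\xi_k$, with weight $\lambda_k\rho_k(v)$. The vertices are the ends of these finitely many edges. Set $\zeta_v=v$. Then (a) and (c) hold. By (3.2) and (3.1), the net outflow at $v$ is
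$$\sum_k\lambda_k\big(\rho_k(v)-\rho_k(v-\xi_k)\big)\theta_k=\Big(\sum_k\lambda_k\theta_k\xi_k^T\Big)\nabla M(v)=0,$$
so (b) holds.

If the graph is disconnected, choose a vertex in each component, subtract a constant from $\zeta$ on that component so that it vanishes at the chosen vertex, and identify the chosen vertices. This preserves (a), (b) and (c). ∎

An increment is *rational*, with respect to a basis of $R^d$, if $a$ and $b$ have rational coordinates. A non-empty finite system of increments is *balanced* if they are all rational with respect to one basis and
$$\sum_k\lambda_k\eta_k\xi_k^T=0\quad\text{for some }\lambda_k>0.$$

**Lemma 4.** *Let $(T_k,a_k,b_k)$ be finitely many increments, rational with respect to one basis. Suppose that $\lambda_k>0$ and $\theta_k\in R^d$ satisfy (3.1). Then some network over the $T_k$ has states $z,z'$ with*
$$\|z'-z\|^2=\sum_k\lambda_k|\xi_k|^2,\qquad\|\Phi(z')-\Phi(z)\|_*^2\le\sum_k\lambda_k|\eta_k-\theta_k|^2.$$
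*In particular, a family with the uniqueness property has no balanced system.*

**Proof.** Apply Theorem 1 with $p=2d$ and with two types for each $k$, both of weight $\lambda_k/2$. Type $(k,+)$ has difference $(a_k,b_k)$ and flow $\theta_k$. Type $(k,-)$ has difference $(b_k,a_k)$ and flow $-\theta_k$. The differences lie in a lattice, and the matrix which has to vanish is
$$\tfrac12\sum_k\lambda_k\theta_k(-\xi_k,\xi_k)^T=0.$$

Write the resulting vertex function as $(z,z')$, normalized to vanish at one vertex, and put the law $T_k$ on the edges of types $(k,\pm)$. On such an edge
$$D_e(z'-z)=\pm\xi_k,\qquad T_k(D_ez')-T_k(D_ez)=\pm\eta_k.$$
The first formula of the lemma follows. Subtracting the circulation, we get
$$\langle\Phi(z')-\Phi(z),\sigma\rangle=\sum_e w_e\langle\pm(\eta_k-\theta_k),D_e\sigma\rangle\qquad(\sigma\in Z),$$
and the Cauchy–Schwarz inequality gives the second formula. For the last assertion take $\theta_k=\eta_k$. ∎

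The *translates* of $T$ are the laws $x\mapsto T(a+x)$.

**Lemma 5.** *Suppose that all networks over the translates of a family have convex sets of equilibria. Then every increment in a balanced system satisfies*

$$2T\big(\tfrac12(a+b)\big)=T(a)+T(b).\tag{3.3}$$

**Proof.** Apply Theorem 1 to the $\xi_k$, with $\theta_k=\eta_k$, and normalize $\zeta$ to vanish at the ground. Put the law $x\mapsto T_k(a_k+x)$ on the edges of type $k$. Then $\Phi(\zeta)=\Phi(0)$.

An edge of type $k$ contributes $w_e(T_k(a_k+t\xi_k)-T_k(a_k))$ to $\Phi(t\zeta)-\Phi(0)$ at its head, and the negative of this at its tail. Define its *reverse* to be the edge with the opposite orientation and the law $x\mapsto T_k(b_k+x)$. At the head of the original edge, the reverse contributes $w_e(T_k(b_k)-T_k(b_k-t\xi_k))$.

The two contributions agree when $t=1$. So $\Phi(\zeta)=\Phi(0)$ still holds after any one edge is replaced by its reverse. By convexity, $\Phi(\zeta/2)=\Phi(0)$ in both networks. The two contributions therefore agree when $t=\frac12$, and this is (3.3). ∎

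Given a subspace $U\ne\{0\}$, call an increment a *$U$-increment* if $\xi\in U$. We say that the family is *positive on $U$* if there is a matrix $A$ such that $\langle A\xi,\eta\rangle\ge0$ for all $U$-increments, with strict inequality for at least one.

**Lemma 6.** *Suppose that the family is not positive on $U$. Fix any basis of $R^d$ containing a basis of $U$. Then the convex cone generated by the matrices $\eta\xi^T$ of the rational $U$-increments is a linear space. Hence every rational $U$-increment belongs to a balanced system.*

**Proof.** If a convex cone in a finite-dimensional space is not a linear space, some linear functional is non-negative on it and not identically zero on it. Every linear functional of $\eta\xi^T$ has the form $\langle A\xi,\eta\rangle$. The rational $U$-increments are dense among all $U$-increments, so by continuity the family would be positive on $U$.

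The cone is therefore a linear space. The negative of any generator is then a non-negative combination of generators, which gives the last assertion. ∎

By Lemmas 4 and 6, *a family with the uniqueness property is positive on every non-zero subspace.*

## 4. Necessity of monotonicity.

A family of laws is *reducible* if there are subspaces $V,W$ with $0<\dim V=\dim W<d$ such that $\eta\in W$ for every increment with $\xi\in V$. Otherwise it is *irreducible*.

**Theorem 2.**

(a) *Suppose that a family has the uniqueness property. Then, after one linear change of coordinates in the source and one in the target, all its members have the form*
$$T(x^1,\dots,x^r)=\big(T^1(x^1),\,T^2(x^1,x^2),\,\dots,\,T^r(x^1,\dots,x^r)\big),$$
*with the same division into blocks, and each $T^j$ is monotone in $x^j$. If the family is irreducible, it is $A$-monotone for a nonsingular $A$.*

(b) *Let the family be irreducible and contain a law which is not affine. It is $A$-monotone for some nonsingular $A$ if and only if all networks over its translates have convex sets of equilibria.*

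**Proof.** Suppose first only that the family is positive on $R^d$, with matrix $A\ne0$. Choose coordinates in the source and target so that $\langle A\xi,\eta\rangle=\langle\xi^1,\eta^1\rangle$, where the first block has dimension $\operatorname{rank}A$.

Take an increment with $\xi^1=0$, and replace $b$ by $b+th$, with $h$ in the first block. Then
$$t\langle h,T^1(b+th)-T^1(a)\rangle\ge0$$
for small $t$ of either sign. It follows that $T^1(b)=T^1(a)$. Thus $T^1$ depends only on $x^1$, and it is monotone. In particular, if the family is irreducible then $A$ is nonsingular.

In case (a) the family is also positive on $U=\{\xi^1=0\}$, unless this subspace is zero. The $U$-increments have $\eta^1=0$, so positivity is expressed by a non-zero bilinear form in the remaining coordinates of $\xi$ and $\eta$. The same argument, applied to those coordinates, produces the second block. The process ends after at most $d$ steps.

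In case (b), convexity follows from monotonicity by Lemma 1. Conversely, assume convexity. If the family were not positive on $R^d$, Lemmas 5 and 6 would give (3.3) for all rational increments. By continuity every law would then be affine. So the family is positive on $R^d$, and the first part of the proof applies. ∎

The triangular form cannot be avoided in (a). If each $T^j$ is strictly monotone in $x^j$, uniqueness follows by applying (2.3) to one block after another.

**Corollary.** *A non-empty open set of $d\times d$ matrices has the uniqueness property if and only if there is one matrix $A$ such that $A^TH+H^TA$ is positive definite for all $H$ in the set.*

**Proof.** Sufficiency is Lemma 1(a). For necessity, note that an open set is irreducible, and so is $A$-monotone with $A$ nonsingular. Applying (2.1) to $H-\varepsilon A$, with $\varepsilon>0$ small, gives $\langle A\xi,H\xi\rangle\ge\varepsilon|A\xi|^2$. ∎

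## 5. Characterization of saddle-functions.

Let $\mathcal F$ be a family of $C^1$ functions on open convex sets. A *mean Hessian* is a symmetric matrix
$$H=\int f\,\nabla^2\varphi,$$
where $f\in\mathcal F$ and $\varphi$ is a smooth probability density with compact support in the domain of $f$. Integration by parts gives

$$H\xi=\lim_{t\to0}\frac1t\int\varphi(a)\big(\nabla f(a+t\xi)-\nabla f(a)\big)\,da.\tag{5.1}$$

Let $f_\varepsilon$ denote the usual mollification of $f$. Its Hessians are mean Hessians, and $f_\varepsilon\to f$ in $C^1$ on compact subsets of the domain. Let $\mathcal C$ be the convex cone generated by all mean Hessians, and $\operatorname{ri}\mathcal C$ its relative interior.

**Lemma 7.** *Suppose that the gradients of $\mathcal F$ form a family which is positive on every non-zero subspace.*

(a) *For each non-empty compact $\mathcal H\subset\operatorname{ri}\mathcal C$ there is a splitting such that the members of $\mathcal H$ are uniformly negative definite on $X$ and uniformly positive definite on $Y$.*

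(b) *There are subspaces $X,Y$ with $\dim X+\dim Y=d$ such that every $f\in\mathcal F$ is concave along $X$ and convex along $Y$.*

**Proof.** We claim that $0$ is not in the convex hull of the compact set
$$\{H\xi\xi^T: H\in\mathcal H,\ |\xi|=1\}.$$
Suppose that $\sum\lambda_kH_k\xi_k\xi_k^T=0$ with all $\lambda_k>0$. Let $U$ be the span of the $\xi_k$, and let $A$ express positivity on $U$. By (5.1),
$$\langle A\xi,H\xi\rangle\ge0\qquad(\xi\in U,\ H\in\mathcal C).$$
The assumed relation now forces $\langle A\xi_k,H_k\xi_k\rangle=0$ for each $k$.

A linear functional which is non-negative on $\mathcal C$ and vanishes at a relative interior point vanishes on all of $\mathcal C$. Thus $\langle A\xi_k,H\xi_k\rangle=0$ for all $k$ and all $H\in\mathcal C$. For fixed $H$, the quadratic form $\langle A\xi,H\xi\rangle$ is positive semi-definite on $U$ and vanishes on a spanning set. It therefore vanishes on $U$.

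Integrating along segments, we find $\langle A\xi,\nabla f_\varepsilon(b)-\nabla f_\varepsilon(a)\rangle=0$ for every $U$-increment and all small $\varepsilon$. In the limit this contradicts the strict inequality in the definition of positivity. The claim is proved.

By strict separation there are a matrix $A'$ and a $\delta>0$ with $\langle A'\xi,H\xi\rangle\ge\delta|\xi|^2$ for all $H\in\mathcal H$. Lemma 3 applies to $A'$ with a small $c>0$, and gives (a).

For (b), write $\operatorname{ri}\mathcal C$ as an increasing union of non-empty compact sets, and let $X_j,Y_j$ be the corresponding splittings. Along a subsequence their dimensions are constant, and they converge to subspaces $X,Y$. Every $H\in\operatorname{ri}\mathcal C$, and hence every $H\in\mathcal C$, is negative semi-definite on $X$ and positive semi-definite on $Y$. So each $f_\varepsilon$ is concave along $X$ and convex along $Y$. The same is then true of $f$. ∎

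**Theorem 3.** *Let $\mathcal F$ be a family of $C^1$ functions with the uniqueness property.*

(a) *There are subspaces $X,Y$ with $\dim X+\dim Y=d$ such that every member is concave along $X$ and convex along $Y$. If $\mathcal F$ is not ruled, they form a splitting.*

(b) *On any bounded open convex set whose closure lies in its domain, each member is a $C^1$ limit of smooth saddle-functions with positive moduli. The splittings may vary.*

*Conversely, a family of $C^1$ functions which are strictly concave-convex for one splitting has the uniqueness property.*

**Proof.** Lemma 7 applies, by the last remark of §3. Every member is affine along $X\cap Y$, and this proves (a).

For (b), fix $H_0\in\operatorname{ri}\mathcal C$. On the closure of the given set, the Hessians of
$$f_\varepsilon(x)+\tfrac\varepsilon2\langle H_0x,x\rangle$$
form a compact subset of $\operatorname{ri}\mathcal C$. Now use Lemma 7(a).

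The converse follows from Lemmas 1 and 2. ∎

**Corollary.** *Let $\mathcal F$ consist of $C^1$ functions on all of $R^d$. Suppose that it has the uniqueness property and is not ruled. Then there is one splitting such that, in every network, an equilibrium $z$ for the load $\ell$ satisfies*
$$\langle\ell,z\rangle-E(z)=\inf_\sigma\sup_\tau\{\langle\ell,\sigma+\tau\rangle-E(\sigma+\tau)\}=\sup_\tau\inf_\sigma\{\langle\ell,\sigma+\tau\rangle-E(\sigma+\tau)\},$$
*where $\sigma$ and $\tau$ range over the $X$-valued and the $Y$-valued members of $Z$.*

**Proof.** The expression in braces is convex in $\sigma$ and concave in $\tau$, and $z$ is a critical point of it. Hence $z$ is a saddle-point. ∎

Under these hypotheses the Legendre transform of each energy, wherever it is defined, therefore coincides with the upper and lower conjugates of [14].

**Theorem 4.** *Let $f$ be a $C^1$ function on an open convex set, and suppose that it is not ruled. Then $f$ is a saddle-function for some splitting if and only if all networks over the translates of $f$ have convex sets of equilibria.*

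**Proof.** If $f$ is a saddle-function, apply Lemmas 2 and 1(b).

Assume convexity. By Lemma 7(b), it suffices to show that $\nabla f$ is positive on every subspace $U\ne\{0\}$. Suppose that it is not positive on $U$. By Lemmas 5 and 6 and continuity, (3.3) holds for all $U$-increments. Hence $\nabla f$ is affine on segments parallel to $U$.

For $u\in U$, the distribution $\partial_u^2f$ therefore has zero gradient, and so is a constant $q(u)$. This $q$ is a quadratic form on $U$, and $\langle\xi,\eta\rangle=q(\xi)$ for every $U$-increment. If $q(u)=0$ for some $u\ne0$, then $f$ is affine along $u$, which is excluded. Hence $q$ is definite. But then $\nabla f$ is positive on $U$, with $A=I$ or $A=-I$, a contradiction. ∎

**Example.** Let $f(x,y)=xy+y^3$ on $R^2$. Its gradient $(y,\,x+3y^2)$ is triangular with strictly increasing diagonal blocks, the variables being taken in the order $y,x$. So $f$ and its translates have the uniqueness property. The second derivative in the direction $(\alpha,\beta)$ is $2\alpha\beta+6\beta^2y$, which changes sign unless $\beta=0$. Thus $f$ is not a saddle-function for any splitting. Both subspaces in Theorem 3(a) are the $x$-axis. The exclusion of ruled functions in Theorems 3 and 4 therefore cannot be dropped.

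## 6. Isolated equilibria.

Under a further hypothesis, the failure of uniqueness can be made stable under perturbation, and weights are not needed. For $C^1$ laws, call an equilibrium *nondegenerate* if the derivative of $\Phi$ is nonsingular there.

**Theorem 5.** *Let $T$ be an irreducible $C^1$ law such that $T'(b)-T'(a)$ is nonsingular for some $a,b$. Then exactly one of the following holds.*

(a) *$T$ is $A$-monotone for some nonsingular $A$.*

(b) *Some network over the translates of $T$, with all weights equal to $1$, has two nondegenerate equilibria for one load.*

**Proof.** Nondegenerate equilibria are isolated, so (a) excludes (b) by Lemma 1.

Suppose that (a) fails. By the proof of Theorem 2, $T$ is not positive on $R^d$. Choose a basis $u_1,\dots,u_d$ of vectors close to $b-a$, and then move $a$ slightly to a rational point, so that all the matrices
$$\Delta_i=T'(a+u_i)-T'(a)$$
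are defined and nonsingular.

By Lemma 6, the cone generated by the rational increments is a linear space. It is therefore generated, as a cone, by finitely many of them. Choose $N$ so that their vectors $\xi$ lie in the lattice $\Lambda$ with basis $u_i/N$. Call the increments
$$\big(T,\;a+ju_i/N,\;a+(j+1)u_i/N\big),\qquad 1\le i\le d,\quad 0\le j<N,$$
*short*. The negative of the sum of their matrices lies in the cone. So there is a balanced system which contains all short increments and has all its $\xi_k$ in $\Lambda$. Form the network of Lemma 5 for this system, using the graph constructed in Theorem 1.

Call a pair $v,\ v+u_i/N$ a *link* if it is joined by edges of all $N$ short types with index $i$. We show that the links connect the graph. In the notation of Theorem 1, $\rho_k$ is positive exactly on $Q+\sum_{j\ne k}[0,\xi_j]$. So every vertex lies in a box $Q+s$, where $s=\sum t_j\xi_j$ and $0\le t_j\le1$.

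If lattice points $v$ and $v+\xi_k$ both lie in $Q+s$, then so does $v+t_k\xi_k$, and hence $\rho_k(v)>0$. Thus all lattice points of $Q+s$ lie in one component of the graph of links. Because $Q$ is open, this component is a locally constant function of $s$. Since $s$ ranges over a convex set, there is only one component.

Choose a spanning tree of links. On each of its links, transfer a small weight $t>0$ from each of the $N$ short edges to a new edge, its reverse. As in Lemma 5, we still have $\Phi(\zeta)=\Phi(0)$. Regard $\Phi'(0)$ as a bilinear form in $\sigma,\tau\in Z$. The sum over the short edges of a link telescopes, so this form changes by
$$t\sum_{\text{links }l\text{ of the tree}}\langle\Delta_{i(l)}D_l\sigma,D_l\tau\rangle .$$
The form $\Phi'(\zeta)$ changes by the negative of this.

The differences along a spanning tree are coordinates on $Z$, so the displayed sum is a nondegenerate form. Both Jacobian determinants are therefore non-zero polynomials in $t$. For small $t>0$, both equilibria are nondegenerate.

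By the implicit function theorem they persist when the weights are moved to nearby rationals. Multiply the weights and the load by a common denominator, and split each edge into parallel edges of weight $1$. ∎

**Corollary.** *Let $f$ be a $C^2$ function which is not ruled, and suppose that $\nabla f$ satisfies the hypotheses of Theorem 5. Then either $f$ is a saddle-function, or an unweighted energy built from its translates has two nondegenerate critical points after a linear perturbation.*

**Proof.** In case (a) of the theorem, apply Lemma 1(b) and Theorem 4. ∎

## 7. Stability theorem.

The quantitative form of the converse requires neither irreducibility nor the exclusion of ruled functions.

**Theorem 6.** *Let $c>0$.*

(a) *A family of laws is $c$-stable if and only if there is a matrix $A$ such that (2.2) holds for all its increments.*

(b) *A family of $C^1$ functions is $c$-stable if and only if there is one splitting for which all its members are saddle-functions with modulus $c$.*

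**Proof.** Sufficiency in both parts follows from Lemmas 1(c) and 2.

Suppose that a family of laws is $c$-stable, and use the standard basis to define rational increments. By Lemma 4,

$$\sum_k\lambda_k\big(|\eta_k-\theta_k|^2-c^2|\xi_k|^2\big)\ge0\tag{7.1}$$

for any finite system of rational increments, weights $\lambda_k>0$ and vectors $\theta_k$ such that $\sum\lambda_k\theta_k\xi_k^T=0$.

For a matrix $B$, let $p(B)$ be the infimum of the left side of (7.1) over all systems with $\sum\lambda_k\theta_k\xi_k^T=B$. Every $B$ has such a representation, because the $\xi$ of rational increments span $R^d$ and the $\theta_k$ are arbitrary. Joining a representation of $B$ to a fixed representation of $-B$, we see from (7.1) that $p(B)>-\infty$. Thus $p$ is finite, subadditive and positively homogeneous.

By the Hahn–Banach theorem $p$ has a linear minorant, which we write as $B\mapsto-2c\operatorname{tr}(A^TB)$. (Multipliers are obtained in a similar way in robust control [10].) Taking systems with one member, we obtain
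$$|\eta-\theta|^2-c^2|\xi|^2+2c\langle A\xi,\theta\rangle\ge0$$
for every rational increment and every $\theta$. The choice $\theta=\eta-cA\xi$ gives (2.2). It extends to all increments by continuity. This proves (a).

If the laws are gradients, (2.2) and (5.1) show that every mean Hessian satisfies the hypothesis of Lemma 3, with the same $A$ and the same $c$. Hence there is one splitting for which all the mollifications $f_\varepsilon$ have modulus $c$. Letting $\varepsilon\to0$ proves (b). ∎

Inequality (2.2) is convex in $A$. So $c$-stability, a condition on all finite graphs at once, is equivalent to a convex feasibility problem in $d^2$ unknowns. For gradients, the stable and unstable subspaces of any solution form a splitting with modulus $c$.

**Remark.** Suppose that the domain of some law of the family contains the origin. Then in Theorem 6 it is enough to assume (1.2) for finite connected subgraphs of the three-dimensional cubic lattice.

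Indeed, the graph in Lemma 4 can be obtained from such a subgraph by contracting disjoint trees. Give the tree edges that law and the weight $1/\varepsilon$, and extend both states to be constant on each tree. This leaves $\|z'-z\|$ unchanged. The net flow into each tree is zero, so the circulation extends over the trees, with $w_e\theta_e$ independent of $\varepsilon$. The upper bound in Lemma 4 increases by $O(\varepsilon)$, and (7.1) follows in the limit. We do not know whether planar graphs suffice.
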